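\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Cov}{Cov}

\title{Recursively Feasible Stochastic Model Predictive Control without Terminal Constraints for Strictly Feasible Time-Varying Linear Systems with Nondegenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictive controller for a time-varying system sees only the next $N$ system matrices, yet its optimization problem must stay feasible whatever comes after them.
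For linear systems with Gaussian disturbances, Knaup and Tsiotras guarantee this through terminal constraints that are invariant for a whole polytope of matrices.
Such terminal constraints need not exist.
This work replaces them by a hypothesis that is necessary up to a margin: some affine policy, designed with knowledge of the entire parameter sequence, meets the chance constraints with relative margin $\varepsilon>0$.
We consider individual chance constraints on bounded polytopes, with risk levels below $1/2$, and disturbance covariances of at least $\sigma^2 I\succ0$.
We show that a convex covariance steering controller without terminal constraints is then recursively feasible, and meets the chance constraints in closed loop, once $N$ exceeds an explicit bound of order $\sigma^{-2}(\varepsilon^{-1}+\ln\sigma^{-1})$ as $\sigma\to0$.
The constants depend only on the constraints.
No bound on the system matrices and no separate stabilizability assumption is needed.
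We also give polytopic systems for which no invariant terminal constraints exist and every affine controller needs $N>1/(3\sigma^2\varepsilon)$.
For fixed constraints, the horizon is therefore of optimal worst-case order among affine controllers when $\varepsilon\ln\sigma^{-1}\le1$.
\end{abstract}

\section{Introduction}

Stochastic model predictive control (SMPC) enforces chance constraints by repeatedly optimizing a feedback policy over a finite horizon.
Its closed-loop guarantees rest on recursive feasibility: the decision taken now must not leave a later optimization problem without a solution.
Gaussian disturbances make this difficult because they can move the state arbitrarily far in one step.
Time variation adds a second difficulty, because the matrices beyond the horizon are unknown when the decision is taken.

Knaup and Tsiotras~\cite{KT} treated both difficulties for covariance steering SMPC (CS-SMPC).
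They initialize each problem with the predicted mean and covariance, and they constrain the terminal moments.
Their main theorem~\cite[Theorem~2]{KT} gives recursive feasibility if the first problem is feasible and if, from any admissible terminal moments, one policy preserves the terminal constraints for all matrices in a given polytope.
This asks for much more than feasibility of the control task.
The terminal policy may not use the preview that the controller will have, and it must protect against parameter sequences that never occur.

In this paper we assume only that the task can be carried out in hindsight, with some margin, along the parameter sequence that does occur.
For bounded constraint polytopes and risk levels below $1/2$, we prove the following.
\begin{enumerate}
\item If the disturbance is uniformly nondegenerate, this assumption alone makes a CS-SMPC problem without terminal constraints recursively feasible for all horizons above an explicit bound (Theorem~\ref{thm:noise}).
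For degenerate disturbances, the same holds under a stabilizability bound along the sequence (Theorem~\ref{thm:rf}).
\item The problem is a second-order cone program, and the closed loop meets the original chance constraints.
With suitable stage weights, its long-run average cost exceeds that of any hindsight affine policy with margin $\varepsilon$ by at most $O(\varepsilon)$ (Theorems~\ref{thm:cl}, \ref{thm:convex} and~\ref{thm:cost}).
\item Among affine controllers, the joint dependence of the horizon on the margin and the noise level cannot be improved, apart from an additive term that does not depend on the margin (Theorem~\ref{thm:lower}).
The systems that show this satisfy our hypothesis but not that of~\cite{KT}.
\end{enumerate}
Two ideas are involved.
The first is a profile of constraint levels that tightens linearly and then relaxes harmonically along the horizon.
It leaves enough room to blend any feasible plan into the unknown hindsight trajectory.
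The second is that a policy that confines nondegenerate noise must itself be stabilizing, with a gain that can be bounded from the constraints and the noise level alone.

The weaker hypothesis has a price.
When its terminal constraints exist and are initially feasible, the theorem of~\cite{KT} needs neither a margin nor a long horizon.
Ours needs both, and Theorem~\ref{thm:lower} shows that affine controllers cannot avoid this trade-off.

\subsection{Literature Review}

For time-invariant systems with unbounded disturbances, recursive feasibility has been obtained by falling back on predicted moments~\cite{Farina}, by indirect feedback~\cite{Hewing,Schiessl}, and by interpolating the initial state~\cite{KZ}.
Bartos et al.~\cite{Bartos} optimize the feedback online and recondition the constraints on the measured state.
These schemes use a terminal set built around a fixed stabilizing gain.
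Unlike our scheme, they allow the measured state to enter the optimization.
We keep the moment initialization of~\cite{KT}, which is the closest earlier work.

Deterministic MPC without terminal constraints is recursively feasible on suitable regions of attraction of an equilibrium~\cite{Boccia,Perez}.
These arguments rely on the cost, which draws the prediction toward the equilibrium.
Performance bounds for time-varying systems are given in~\cite{GP} under turnpike assumptions, and in~\cite{Lin} for unconstrained, uniformly controllable linear systems.
Liu and Ozay~\cite{LO} quantify how the preview of a bounded additive disturbance enlarges the projected maximal invariant set of a time-invariant linear system.
We know of no earlier result that derives recursive feasibility of SMPC for time-varying systems from feasibility in hindsight.
Table~\ref{tab:lit} summarizes the comparison.

Several of our tools are borrowed.
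Stage-dependent tightening is classical in robust MPC~\cite{Chisci}, and mixing with a strictly feasible trajectory is a standard use of convexity.
Losses of order $1/N$ from averaging plans appear in online optimization~\cite{AFHC}, and decreasing stage weights replace terminal conditions in~\cite{Schwenkel}.
The convex parameterization follows~\cite{Goulart,Okamoto}.
The reduction from history feedback to state feedback under chance constraints (Lemma~\ref{lem:markov}) is that of Kumagai and Oguri~\cite{KO}.

\begin{table}[h]
\centering
\caption{Sources of recursive feasibility in SMPC with unbounded disturbances.}
\label{tab:lit}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Work & System & Main hypothesis\\ \hline
\cite{Farina,Hewing,Schiessl,KZ,Bartos} & time-invariant & terminal set for a stabilizing gain\\
\cite{KT} & time-varying, polytopic & terminal constraints invariant for all parameters\\
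This paper & time-varying & strict feasibility in hindsight, nondegenerate noise\\ \hline
\end{tabular}
\end{table}

\section{Problem Formulation}

Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=A_kx_k+B_ku_k+D_kw_k+r_k,
\end{equation}
with measured state $x_k\in\R^{n_x}$, input $u_k\in\R^{n_u}$, a given initial state $x_0$, and i.i.d.\ disturbances $w_k\sim\mathcal N(0,I)$.
The parameters $S_k=[A_k\ B_k\ D_k\ r_k]$ form an arbitrary deterministic sequence.
At time $k$ the controller knows $S_0,\dots,S_{k+N-1}$.

Write $z=(x,u)$.
Throughout, the constraint sets $\X$ and $\U$ are bounded polytopes with the origin in their interiors.
A translation achieves this for any bounded polytopes with nonempty interior.
We scale the inequalities so that
$\Z=\X\times\U=\{z: a_i^\top z\le1,\ i=1,\dots,M\}$.
The chance constraints are
\begin{equation}\label{eq:cc}
\Pr(a_i^\top z_k\le1)\ge1-p_i,\qquad i=1,\dots,M,\quad k\ge0,
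\end{equation}
with $p_i\in(0,1/2)$.
Let $\Phi$ be the standard normal distribution function, and set
\[
\kappa_i=\Phi^{-1}(1-p_i)>0,\qquad \kappa=\min_i\kappa_i,\qquad \chi=\max_i\kappa_i/\kappa .
\]
For a square-integrable random vector $z$, define
\[
h(z)=\max_i\big\{a_i^\top\E z+\kappa_i\sd(a_i^\top z)\big\},
\]
where $\sd$ is the standard deviation.
The function $h$ is subadditive and positively homogeneous.
If $z$ is Gaussian, then $h(z)\le b$ holds if and only if $\Pr(a_i^\top z\le b)\ge1-p_i$ for all $i$.
The stage costs $\ell_k(z)$ are known nonnegative convex quadratic functions with uniformly bounded coefficients.

We use affine state-feedback policies
\begin{equation}\label{eq:pol}
u_t=v_t+L_t(x_t-\E x_t),
\end{equation}
with deterministic $v_t$ and $L_t$.
Our basic hypothesis, for a given $\varepsilon\in(0,1)$, is the following.

\begin{assum}[Margin $\varepsilon$ in hindsight]\label{as:margin}
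Some policy~\eqref{eq:pol}, which may depend on the entire sequence $(S_t)_{t\ge0}$, generates from $x_0$ a process $z_t^\circ=(x_t^\circ,u_t^\circ)$ with $h(z^\circ_t)\le1-\varepsilon$ for all $t\ge0$.
\end{assum}

The controller does not know this policy.
At time $k$ it solves
\begin{subequations}\label{prob}
\begin{align}
\min_{v_{t|k},\,L_{t|k}}\quad&\sum_{j=0}^{N-1}\omega_j\,\E\,\ell_{k+j}(z_{k+j|k})\\
\text{subject to}\quad
&x_{t+1|k}=A_tx_{t|k}+B_tu_{t|k}+D_tw_t+r_t,\qquad x_{k|k}\sim\mathcal N(\mu_k,\Sigma_k),\\
&u_{t|k}=v_{t|k}+L_{t|k}(x_{t|k}-\E x_{t|k}),\qquad t=k,\dots,k+N-1,\\
&h(z_{k+j|k})\le1-\varepsilon+\gamma_j,\qquad j=0,\dots,N-1.\label{eq:levels}
\end{align}
\end{subequations}
Here $x_{k|k}$ is independent of all disturbances, the $\omega_j\ge0$ are weights, and the profile $\gamma_j$ is specified in Section~\ref{sec:rf}.
It has $\gamma_0=\varepsilon$, so the first stage carries the original constraints.
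As in~\cite{KT}, the initialization and the applied input are
\begin{equation}\label{eq:loop}
(\mu_0,\Sigma_0)=(x_0,0),\quad
(\mu_{k+1},\Sigma_{k+1})=\big(\E x_{k+1|k},\Cov x_{k+1|k}\big),\quad
u_k=v_{k|k}+L_{k|k}(x_k-\mu_k).
\end{equation}
The plan is selected by a deterministic rule from the data of~\eqref{prob}.

\begin{rem}\label{rem:KT}
The problem in~\cite{KT} has $\omega_j=1$ and all levels in~\eqref{eq:levels} equal to one.
It adds the constraints $\E x_{k+N|k}\in\X_f^\mu$ and $\Cov x_{k+N|k}\preceq\Sigma_f$, and assumes that $S_k$ lies in a polytope $\mathcal S$.
Call a pair $(\X_f^\mu,\Sigma_f)$ with $\X_f^\mu\ne\emptyset$ \emph{invariant} if the following holds.
For every $\mu\in\X_f^\mu$ and $\Sigma\preceq\Sigma_f$, there is one policy under which $x\sim\mathcal N(\mu,\Sigma)$ and its input meet the chance constraints, and under which, for all $S\in\mathcal S$, the next state has mean in $\X_f^\mu$ and covariance at most $\Sigma_f$.
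Theorem~2 of~\cite{KT} requires an invariant pair and feasibility at $k=0$.
\end{rem}

\section{Recursive Feasibility Conditions}\label{sec:rf}

We first prove recursive feasibility for arbitrary $D_k$ under a stabilizability bound.
Section~\ref{sec:design} shows that the bound is automatic for nondegenerate noise.
Write $|q|_\X=\max_{\xi\in\X}|q^\top\xi|$.

\begin{assum}[Gain $\Gamma\ge1$]\label{as:gain}
There are deterministic matrices $F_t$, which may depend on the entire parameter sequence, such that
\[
\chi\sum_{s=1}^{t}\big|\Psi_{t,s}^\top G_t^\top a_i\big|_\X\le\Gamma
\qquad\text{for all }t\ge1\text{ and }i=1,\dots,M,
\]
where $G_t=[I\ \ F_t^\top]^\top$, $\Psi_{s,s}=I$, and $\Psi_{t+1,s}=(A_t+B_tF_t)\Psi_{t,s}$.
\end{assum}

This holds for some $\Gamma$ whenever bounded gains make the system uniformly exponentially stable.
In particular, it holds for every sequence in a polytope that is quadratically stabilized by a common gain.
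The controller uses only the numbers $\Gamma$ and $\varepsilon$.
With $C=3\Gamma$ and $n=\lceil4C/\varepsilon\rceil$, its profile is
\begin{equation}\label{eq:profile}
\gamma_j=
\begin{cases}
\varepsilon\Big(1-\dfrac{j}{2n}\Big),&0\le j\le n,\\[8pt]
\Big(\max\Big\{1,\ \dfrac2\varepsilon-\dfrac{j-n}{2C}\Big\}\Big)^{-1},&j\ge n.
\end{cases}
\end{equation}
Thus $\gamma_j$ falls from $\varepsilon$ to $\varepsilon/2$ and then rises to $1$.

\begin{thm}\label{thm:rf}
Let Assumptions~\ref{as:margin} and~\ref{as:gain} hold, let $\gamma_j$ be given by~\eqref{eq:profile}, and let
\begin{equation}\label{eq:N}
N\ge\frac{24\,\Gamma}{\varepsilon}+7\,\Gamma\ln(3\Gamma).
\end{equation}
Then Problem~\eqref{prob} is feasible at $k=0$.
Moreover, for any $k$ and any $(\mu_k,\Sigma_k)$, every feasible plan at time $k$ yields through~\eqref{eq:loop} moments for which Problem~\eqref{prob} is feasible at time $k+1$.
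\end{thm}

The plan need not be optimal, so the conclusion does not depend on the cost.
The proof uses three lemmas.

\begin{lem}\label{lem:ell}
If $h(z)\le b$ with $b>0$, then every vector $c$ satisfies
\[
|c^\top\E z|+\kappa\sd(c^\top z)\le b\max_{\zeta\in\Z}|c^\top\zeta| .
\]
In particular, $|q^\top\E x|+\kappa\sd(q^\top x)\le b\,|q|_\X$ for all $q\in\R^{n_x}$.
\end{lem}

\begin{proof}
For $\|\xi\|\le1$, the point $\zeta=\E z+\kappa(\Cov z)^{1/2}\xi$ satisfies $a_i^\top\zeta\le h(z)\le b$ for all $i$.
Hence $\zeta\in b\Z$.
Now maximize $|c^\top\zeta|$ over $\xi$.
\end{proof}

By a \emph{trajectory} we mean a finite or infinite sequence of square-integrable vectors $z_t$ that obeys~\eqref{eq:sys} and in which each $z_t$ is independent of $w_t$.

\begin{lem}[cf.~\cite{KO}]\label{lem:markov}
For every trajectory $z_k,z_{k+1},\dots$, there is a policy~\eqref{eq:pol} whose trajectory $\hat z_t$ from $\hat x_k\sim\mathcal N(\E x_k,\Cov x_k)$ satisfies
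$h(\hat z_t)\le h(z_t)$ and $\E\ell_t(\hat z_t)\le\E\ell_t(z_t)$ for all $t$.
\end{lem}

\begin{proof}
Take $v_t=\E u_t$ and $L_t=\Cov(u_t,x_t)(\Cov x_t)^\dagger$, where $\dagger$ denotes the pseudoinverse, and put $H_t=[I\ \ L_t^\top]^\top$.
The means of $\hat z_t$ and $z_t$ agree.
Since $u_t-L_tx_t$ is uncorrelated with $x_t$, we have $H_t(\Cov x_t)H_t^\top\preceq\Cov z_t$.
Therefore $\Cov\hat x_t\preceq\Cov x_t$ implies $\Cov\hat z_t=H_t(\Cov\hat x_t)H_t^\top\preceq\Cov z_t$.
Both trajectories satisfy
\[
\Cov x_{t+1}=[A_t\ B_t](\Cov z_t)[A_t\ B_t]^\top+D_tD_t^\top,
\]
so the ordering propagates to $t+1$.
At a fixed mean, both $h$ and $\E\ell_t$ are monotone in the covariance.
\end{proof}

The next lemma supplies the rate at which a plan can be blended into $z^\circ$.
Set $\varphi_0=0$ and, for $j\ge1$,
\begin{equation}\label{eq:phi}
\delta_j=\begin{cases}\varepsilon/(2nC),&j\le n,\\ \varphi_{j-1}\gamma_j/(2C),&j>n,\end{cases}
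\qquad
\varphi_j=\min\{1,\varphi_{j-1}+\delta_j\}.
\end{equation}

\begin{lem}\label{lem:profile}
The sequence $\delta_j$ is nondecreasing, $0<C\delta_j\le1/2$, and
\begin{equation}\label{eq:key}
(1-\varphi_j)\gamma_j+C\delta_j\le\gamma_{j-1}\qquad\text{for all }j\ge1 .
\end{equation}
If~\eqref{eq:N} holds, then $\varphi_{N-1}=\varphi_N=1$.
\end{lem}

\begin{proof}
We have $C\varphi_n=\gamma_n=\varepsilon/2$, and both $\varphi_j$ and $\gamma_j$ are nondecreasing for $j\ge n$.
Hence $\delta_n\le\varepsilon^2/(8C^2)\le\delta_{n+1}\le\delta_{n+2}\le\cdots$.
The bound $C\delta_j\le1/2$ follows from $\varepsilon,\varphi_j,\gamma_j\le1$.
For $j\le n$, inequality~\eqref{eq:key} holds because $\gamma_j+C\delta_j=\gamma_{j-1}$.

For $j>n$ we prove~\eqref{eq:key} and $\gamma_j\le C\varphi_j$ together by induction.
By~\eqref{eq:profile}, $1/\gamma_{j-1}-1/\gamma_j\le1/(2C)$.
With $\gamma_{j-1}\le C\varphi_{j-1}$, this gives
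\[
\gamma_j-\gamma_{j-1}\le\frac{\gamma_{j-1}\gamma_j}{2C}\le\frac{\varphi_{j-1}\gamma_j}{2}=C\delta_j .
\]
Thus $\gamma_j\le C(\varphi_{j-1}+\delta_j)$.
Since also $\gamma_j\le1\le C$, we get $\gamma_j\le C\varphi_j$.
Furthermore, $\gamma_j-\gamma_{j-1}+C\delta_j\le2C\delta_j=\varphi_{j-1}\gamma_j\le\varphi_j\gamma_j$, which is~\eqref{eq:key}.

Finally, $\gamma_j=1$ for $j\ge j_1=n+\lceil4C/\varepsilon-2C\rceil$, so $\varphi_{j_1}\ge1/C$.
From then on, $\varphi_j$ grows by the factor $1+1/(2C)$ per step until it equals $1$.
As $\ln(1+1/(2C))\ge1/(2C+1)$, this takes at most $j_2=\lceil(2C+1)\ln C\rceil$ steps.
Using $C=3\Gamma\ge3$ and~\eqref{eq:N},
\[
j_1+j_2\le8C/\varepsilon+(2C+1)\ln C-2C+3\le N-3 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rf}]
All levels in~\eqref{eq:levels} exceed $1-\varepsilon$, so the first $N$ steps of the policy in Assumption~\ref{as:margin} are feasible at $k=0$.

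Now take a feasible plan at time $k$, and drive it with the same disturbances as $z^\circ$.
For the rest of the proof, count time from $k$: write $z_j=z_{k+j|k}$, and let $z_j^\circ$, $G_j$, $\Psi_{j,l}$ stand for $z_{k+j}^\circ$, $G_{k+j}$, $\Psi_{k+j,k+l}$, and similarly for the other quantities.
Set $u_N=0$ so that $z_N$ is defined.
It will only appear with coefficient zero.
For $j=1,\dots,N$, let $d_j=x_j^\circ-x_j$ and
\begin{equation}\label{eq:cand}
e_j=-\sum_{l=1}^{j}(\varphi_l-\varphi_{l-1})\Psi_{j,l}\,d_l,\qquad
z_j'=(1-\varphi_j)z_j+\varphi_jz_j^\circ+G_je_j .
\end{equation}

\emph{Dynamics.}
The state part of $z'_j$ is $x_j'=x_j+\varphi_jd_j+e_j$.
Since $e_1=-\varphi_1d_1$, we have $x'_1=x_1\sim\mathcal N(\mu_{k+1},\Sigma_{k+1})$.
For $1\le j<N$, the identity $e_{j+1}=(A_j+B_jF_j)e_j-(\varphi_{j+1}-\varphi_j)d_{j+1}$ gives
\[
A_jx'_j+B_ju'_j+D_jw_j+r_j=x_{j+1}+\varphi_jd_{j+1}+(A_j+B_jF_j)e_j=x'_{j+1}.
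\]
Also, $z'_j$ is an affine function of $x_{k|k}$ and of the disturbances that precede $w_j$.
Hence $z'$ is a trajectory.

\emph{Constraints.}
For $l\le N-1$ we have $h(z_l)\le2$ and $h(z_l^\circ)\le1$.
By Lemma~\ref{lem:ell},
\begin{equation}\label{eq:d}
|q^\top\E d_l|+\kappa\sd(q^\top d_l)\le3|q|_\X\qquad\text{for all }q .
\end{equation}
By Lemma~\ref{lem:profile}, the term $l=N$ in~\eqref{eq:cand} vanishes, and $0\le\varphi_l-\varphi_{l-1}\le\delta_j$ for $l\le j$.
Apply~\eqref{eq:d} with $q=\Psi_{j,l}^\top G_j^\top a_i$, and use $\kappa_i\le\chi\kappa$ and Assumption~\ref{as:gain}.
This yields
\begin{equation}\label{eq:corr}
h(G_je_j)\le3\chi\delta_j\max_i\sum_{l=1}^j\big|\Psi_{j,l}^\top G_j^\top a_i\big|_\X\le C\delta_j .
\end{equation}
Subadditivity of $h$ and~\eqref{eq:key} now give, for $j=1,\dots,N$,
\[
h(z'_j)\le1-\varepsilon+(1-\varphi_j)\gamma_j+C\delta_j\le1-\varepsilon+\gamma_{j-1}.
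\]
For $j=N$, no bound on $z_N$ is needed because $\varphi_N=1$.
These inequalities are the constraints~\eqref{eq:levels} at time $k+1$.
Lemma~\ref{lem:markov} turns $z'$ into a feasible state-feedback plan.
\end{proof}

The candidate~\eqref{eq:cand} involves $z^\circ$ and $F_t$, which the controller cannot compute.
It only serves to show that the next feasible set is nonempty.
That set is defined by the current moments and the previewed parameters.

\begin{rem}
Without noise, Assumption~\ref{as:gain} cannot be dropped.
Take $x_{t+1}=x_t+B_tu_t+r_t$ with $x_0=0$ and $\X=\U=[-1,1]$.
Let $B_0=1$ and $r_T=\pm3/2$, and let all other $B_t$ and $r_t$ vanish.
The input $u_0=\mp3/4$ has margin $1/4$ for every $T\ge1$.
If $N\le T$, however, $u_0$ is chosen before the sign is known, and no value works for both signs.
\end{rem}

\section{Horizon Design}\label{sec:design}

We now remove Assumption~\ref{as:gain} for nondegenerate noise.
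Let
\[
\varrho=\max_{\xi\in\X}\|\xi\|,\qquad \vartheta=\max_i\max_{\zeta\in\Z}|a_i^\top\zeta|\ge1 .
\]
The number $\vartheta$ measures the asymmetry of the constraints and equals one if $\Z=-\Z$.
The following is the main result of the paper.

\begin{thm}\label{thm:noise}
Let $D_kD_k^\top\succeq\sigma^2I$ for all $k$, where $\sigma>0$, and let Assumption~\ref{as:margin} hold.
Then Assumption~\ref{as:gain} holds with
\begin{equation}\label{eq:Gamma}
\Gamma=2\chi\vartheta\Big(\frac{\varrho}{\kappa\sigma}\Big)^2 .
\end{equation}
Consequently, with this $\Gamma$ in~\eqref{eq:profile} and~\eqref{eq:N}, Problem~\eqref{prob} under~\eqref{eq:loop} is feasible at every $k\ge0$.
\end{thm}

\begin{proof}
Let $F_t$ be the gains of the policy in Assumption~\ref{as:margin}, and let $\Sigma_t^\circ=\Cov x_t^\circ$.
Lemma~\ref{lem:ell} gives $\kappa^2\Sigma_t^\circ\preceq\varrho^2I$.
Since $\Sigma_1^\circ\succeq\sigma^2I$, the number~\eqref{eq:Gamma} is at least one.

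Fix $t$ and $i$.
For $0\le s\le t$, put
\[
q_s=\Psi_{t,s}^\top G_t^\top a_i,\qquad V_s=(q_s^\top\Sigma^\circ_sq_s)^{1/2}.
\]
Then $V_0=0$ and $V_s\le\varrho\|q_s\|/\kappa$.
Lemma~\ref{lem:ell} also gives $V_t=\sd(a_i^\top z_t^\circ)\le\vartheta/\kappa$.
Because $q_{s-1}=(A_{s-1}+B_{s-1}F_{s-1})^\top q_s$, the covariance recursion yields
$V_s^2-V_{s-1}^2=\|D_{s-1}^\top q_s\|^2$.
Hence $V_s\ge V_{s-1}$, and
\[
\sigma^2\|q_s\|^2\le V_s^2-V_{s-1}^2\le2V_s(V_s-V_{s-1})\le\frac{2\varrho}{\kappa}\|q_s\|(V_s-V_{s-1}).
\]
It follows that $\|q_s\|\le2\varrho(V_s-V_{s-1})/(\kappa\sigma^2)$, which is also true when $q_s=0$.
The right side telescopes:
\[
\chi\sum_{s=1}^t|q_s|_\X\le\chi\varrho\sum_{s=1}^t\|q_s\|\le\frac{2\chi\varrho^2}{\kappa\sigma^2}V_t\le\Gamma .
\]
The last claim follows from Theorem~\ref{thm:rf}.
\end{proof}

The profile and the horizon are thus computed from the constraints, $\sigma$ and $\varepsilon$ alone.
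They do not involve $A_k$, $B_k$ or $r_k$, which need not even be bounded.

\subsection{Closed-loop Chance Constraint Satisfaction}

The late stages of a plan may violate the original constraints.
The closed loop does not.

\begin{thm}\label{thm:cl}
Under the hypotheses of Theorem~\ref{thm:rf}, and in particular in the setting of Theorem~\ref{thm:noise}, the closed loop~\eqref{eq:sys},~\eqref{eq:loop} satisfies~\eqref{eq:cc}.
\end{thm}

\begin{proof}
We argue as in~\cite[Theorem~6]{KT}.
The data of every problem~\eqref{prob} are deterministic, and hence so are $v_{k|k}$ and $L_{k|k}$.
By induction, $x_k\sim\mathcal N(\mu_k,\Sigma_k)$, and $z_k$ has the law of $z_{k|k}$.
Thus $z_k$ is Gaussian with $h(z_k)\le1-\varepsilon+\gamma_0=1$.
\end{proof}

An \emph{affine controller with preview $N$} chooses $u_k$ as an affine function of $x_0,\dots,x_k$.
Its coefficients are deterministic and depend on the parameter sequence only through $S_0,\dots,S_{k+N-1}$.
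This class contains the controller above.
It also contains the affine-feedback scheme of~\cite{KT} under the initialization~\eqref{eq:loop}, whatever terminal constraints are used.
For this class, our hypothesis is exact in the following sense.

\begin{cor}\label{cor:iff}
Fix $x_0$ and any family of parameter sequences with $D_kD_k^\top\succeq\sigma^2I$ for a common $\sigma>0$.
The following are equivalent.
\begin{enumerate}
\item[(a)] For some $\varepsilon\in(0,1)$, every sequence in the family satisfies Assumption~\ref{as:margin}.
\item[(b)] For some $\varepsilon'\in(0,1)$ and some finite $N$, a single affine controller with preview $N$ achieves $\sup_kh(z_k)\le1-\varepsilon'$ on every sequence in the family.
\end{enumerate}
\end{cor}

\begin{proof}
Lemma~\ref{lem:markov}, applied to each closed loop, shows that (b) implies (a).
Conversely, $1-\varepsilon\le(1-\varepsilon/2)^2$, so under (a) each sequence has margin $\varepsilon/2$ for the constraint set $(1-\varepsilon/2)\Z$.
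Theorems~\ref{thm:noise} and~\ref{thm:cl} for this set give (b) with $\varepsilon'=\varepsilon/2$.
\end{proof}

\begin{rem}
Whenever the affine-feedback scheme of~\cite{KT} stays feasible under~\eqref{eq:loop}, its closed loop has $h(z_k)\le1$.
Assumption~\ref{as:margin} then holds for $\Z/(1-\varepsilon)$ and every $\varepsilon\in(0,1)$.
So Theorem~\ref{thm:noise} covers every such instance with uniformly nondegenerate noise, after an arbitrarily small enlargement of the constraints.
Section~\ref{sec:lower} gives instances that it covers and~\cite{KT} does not.
\end{rem}

\subsection{Convex Formulation}

\begin{thm}\label{thm:convex}
Problem~\eqref{prob} has the same feasibility and the same optimal value as a second-order cone program.
If it is feasible, its minimum is attained, and a minimizer is obtained from a solution of that program by Lemma~\ref{lem:markov}.
\end{thm}

\begin{proof}
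Write $x_{k|k}=\mu_k+\Sigma_k^{1/2}\xi$ with $\xi\sim\mathcal N(0,I)$.
Optimize over all trajectories of the form
\[
z_{t|k}=\bar z_t+P_t\,[\xi^\top\ w_k^\top\ \cdots\ w_{t-1}^\top]^\top,\qquad t=k,\dots,k+N-1 .
\]
The initial condition and the dynamics are linear equations in $(\bar z_t,P_t)$.
The cost is convex quadratic, and~\eqref{eq:levels} reads
$a_i^\top\bar z_t+\kappa_i\|P_t^\top a_i\|\le1-\varepsilon+\gamma_{t-k}$ for all $i$.
The feasible set is closed, and it is bounded by Lemma~\ref{lem:ell}.
So the minimum is attained if this set is nonempty.
Every state-feedback plan has the above form.
Conversely, Lemma~\ref{lem:markov} maps each feasible point to a feasible state-feedback plan of no greater cost.
\end{proof}

\subsection{Closed-loop Cost}

The candidate~\eqref{eq:cand} also gives a performance bound.
Let $\bar\ell=\sup\{\E\ell_t(z):t\ge0,\ h(z)\le3\}$, which is finite by Lemma~\ref{lem:ell}.

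\begin{thm}\label{thm:cost}
Under the hypotheses of Theorem~\ref{thm:rf}, take $\omega_0=1$ and $\omega_j=(1-\varphi_j)\omega_{j-1}$, and use optimal plans in~\eqref{eq:loop}.
Then, for every $z^\circ$ as in Assumption~\ref{as:margin} and every $T\ge1$,
\[
\frac1T\sum_{k=0}^{T-1}\E\ell_k(z_k)\le\frac1T\sum_{k=0}^{T-1}\E\ell_k(z_k^\circ)+\bar\ell\Big(\varepsilon+\frac NT\Big).
\]
\end{thm}

\begin{proof}
Let $f_t(z)=\E\ell_t(z)-\E\ell_t(z_t^\circ)$, and let $W_k=\sum_{j=0}^{N-1}\omega_jf_{k+j}(z_{k+j|k})$ for the optimal plan.
Write the candidate~\eqref{eq:cand} as $z'_j=y+c$ with $c=G_je_j$.
Then $h(y)\le2$, so $h(y+c/(C\delta_j))\le3$ by~\eqref{eq:corr}.
We have
\[
z_j'=(1-C\delta_j)\,y+C\delta_j\big(y+c/(C\delta_j)\big).
\]
Convexity and nonnegativity of the cost give $\E\ell_{k+j}(z'_j)\le\E\ell_{k+j}(y)+C\delta_j\bar\ell$, and hence
\[
f_{k+j}(z'_j)\le(1-\varphi_j)f_{k+j}(z_{k+j|k})+C\delta_j\bar\ell .
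\]
Multiplying~\eqref{eq:key} by $\omega_{j-1}$ gives $\omega_{j-1}C\delta_j\le\omega_{j-1}\gamma_{j-1}-\omega_j\gamma_j$.
Thus $\sum_{j=1}^N\omega_{j-1}C\delta_j\le\varepsilon$.
Optimality at time $k+1$, Lemma~\ref{lem:markov} and $\omega_N=0$ now yield
\[
W_{k+1}\le\sum_{j=1}^N\omega_{j-1}f_{k+j}(z'_j)\le W_k-f_k(z_{k|k})+\varepsilon\bar\ell .
\]
The closed-loop vector $z_k$ has the law of $z_{k|k}$.
Also $W_0\le0$, since $z^\circ$ is feasible at time zero, and $W_T\ge-N\bar\ell$.
Summing over $k<T$ proves the claim.
\end{proof}

\section{Worst-Case Example}\label{sec:lower}

Let $n_x=n_u=2$, and fix
\begin{equation}\label{eq:exsets}
\X=[-5,5]^2,\qquad
\U=\{u:\ -3u^1-u^2\le4,\ \ 3u^1-u^2\le4,\ \ u^2-u^1\le4\},
\end{equation}
where superscripts on $u$ and $w$ denote components.
Take $\kappa_i=1$ for the four state constraints and $\kappa_i=3,3,1$ for the three input constraints, in the order listed.
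The vertices of $\U$ are $(0,-4)$, $(4,8)$ and $(-2,2)$.
Hence $\chi=3$, $\vartheta=5$, $\varrho^2=50$, and~\eqref{eq:Gamma} gives $\Gamma=1500/\sigma^2$.

\begin{thm}\label{thm:lower}
Consider these constraints, and let $\sigma\in(0,1/2]$ and $\varepsilon\in(0,1/11]$.
There are an initial state $x_0$ and a polytope $\mathcal S=\mathrm{co}\{S^0,S^-,S^+\}$, with $DD^\top\succeq\sigma^2I$ on $\mathcal S$, for which the following hold.
\begin{enumerate}
\item[(i)] Every sequence in $\mathcal S$ that starts with $S^+$ satisfies Assumption~\ref{as:margin}.
\item[(ii)] Any affine controller with preview $N$ that satisfies~\eqref{eq:cc} on all these sequences has $N>1/(3\sigma^2\varepsilon)$.
\item[(iii)] No invariant pair in the sense of Remark~\ref{rem:KT} exists.
\end{enumerate}
\end{thm}

In the construction, rejecting the noise uses up almost all of the room in the constraints.
While $S^0$ is active, the mean of the first state can therefore move only slowly.
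The vertices $S^-$ and $S^+$ demand different values of that mean.

\begin{proof}
Set
\[
\eta=\frac{\varepsilon}{1-\varepsilon}\le\frac1{10},\qquad
\bar\sigma=\frac{\sigma}{1-\varepsilon},\qquad
g=\sqrt{1+\bar\sigma^2}\le\frac65,\qquad
K=\frac3{g-1}.
\]
We describe the system after dividing states and inputs by $1-\varepsilon$.
In these variables, Assumption~\ref{as:margin} reads $h\le1$, and~\eqref{eq:cc} reads $h\le1+\eta$ for Gaussian vectors.
The state is $x=(m,y)$ with $x_0=(3,0)$, and
\begin{align*}
m_{t+1}&=u_t^1+\bar\sigma w_t^1,\\
y_{t+1}&=\theta_tK(u_t^1-m_t)+(1-\theta_t)\frac3g(\tau_t-m_t)+4w_t^2,
\end{align*}
where $\theta_t\in[0,1]$ and $\tau_t\in[1,3]$.
These systems form the convex hull of $S^0$ ($\theta=1$), $S^-$ ($\theta=0$, $\tau=1$) and $S^+$ ($\theta=0$, $\tau=3$).
In the original variables, $D=\mathrm{diag}(\sigma,4(1-\varepsilon))$, so $DD^\top\succeq\sigma^2I$.

\emph{Part (i).}
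Let $\lambda_t=\theta_tK/(\theta_tK+3(1-\theta_t)/g)\in[0,1]$.
There is a sequence $\nu_t\in[1,3]$ with
\[
\nu_t=\lambda_t\nu_{t+1}+(1-\lambda_t)\tau_t\qquad\text{for all }t\ge0 .
\]
To see this, solve backward from $\nu_T=2$ and take a diagonal subsequence as $T\to\infty$.
Since $S_0=S^+$, we have $\nu_0=3=m_0$.
Put $\xi_t=(m_t-\nu_t)/g$ and apply
\[
u_t^1=\nu_{t+1}+\xi_t,\qquad u_t^2=5+\nu_{t+1}\xi_t .
\]
Then $\xi_0=0$ and $g\xi_{t+1}=\xi_t+\bar\sigma w_t^1$, so $\E\xi_t=0$ and $\sd(\xi_t)\le1$ for all $t$.
Substitution gives $y_{t+1}=-3\xi_t+4w_t^2$, which has mean zero and standard deviation at most $5$.
Also $|\E m_t|+\sd(m_t)\le3+g\le5$.
With $\nu=\nu_{t+1}\in[1,3]$, the mean plus $\kappa_i$ standard deviations of the three input expressions in~\eqref{eq:exsets} are at most
\[
-3\nu-5+3(3+\nu),\qquad 3\nu-5+3(3-\nu),\qquad 5-\nu+(\nu-1).
\]
Each of these equals $4$.
Hence $h(z_t)\le1$ for all $t$.

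\emph{Part (ii).}
Choose an integer $t_0\ge1$ with $g^{2-t_0}\le2\eta/9$, and let $T=t_0+N-1$.
Consider the two sequences with $S_0=S^+$, $S_T=S^\pm$, and $S_t=S^0$ otherwise.
Suppose that the controller achieves $h(z_t)\le1+\eta$ on both.
For either sequence, now write
\[
\nu_t=\E m_t,\qquad \Delta_t=g-\sd(m_t),\qquad s_t=\sd(u_t^1).
\]

Add the three input constraints with weights $1,2,3$.
The means cancel, and the triangle inequality gives
\[
24s_t\le3\sd(3u_t^1+u_t^2)+6\sd(3u_t^1-u_t^2)+3\sd(u_t^2-u_t^1)\le24(1+\eta).
\]
Thus $\sd(m_{t+1})=(s_t^2+\bar\sigma^2)^{1/2}\le g+\eta$.
The Cauchy--Schwarz inequality gives $g\sd(m_{t+1})\ge s_t+\bar\sigma^2$.
These two bounds say that
\begin{equation}\label{eq:l1}
\Delta_{t+1}\ge-\eta,\qquad 1-s_t\ge g\Delta_{t+1}.
\end{equation}

For $1\le t<T$, the constraints on $y_{t+1}$ read
\[
K|\nu_{t+1}-\nu_t|+\big(K^2\sd(u_t^1-m_t)^2+16\big)^{1/2}\le5+5\eta .
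\]
By~\eqref{eq:l1}, $\sd(u_t^1-m_t)\ge g-\Delta_t-s_t\ge g-1+g\Delta_{t+1}-\Delta_t$.
Using $(c^2+16)^{1/2}\ge(3c+16)/5$ and $K(g-1)=3$, we obtain
\begin{equation}\label{eq:l2}
|\nu_{t+1}-\nu_t|+\tfrac35(g\Delta_{t+1}-\Delta_t)\le\tfrac53\eta(g-1),\qquad1\le t<T .
\end{equation}
The constraints on $y_{T+1}$, with the same bound on the square root, give
\begin{equation}\label{eq:l3}
|\tau_T-\nu_T|-\tfrac35\Delta_T\le\tfrac53\eta g .
\end{equation}

Dropping the first term of~\eqref{eq:l2} shows that $g(\Delta_{t+1}-25\eta/9)\le\Delta_t-25\eta/9$.
Since $\Delta_1\le g$, the choice of $t_0$ ensures $\Delta_{t_0}\le3\eta$.
By~\eqref{eq:l1}, $g\Delta_{t+1}\ge\Delta_{t+1}-\eta(g-1)$.
Insert this in~\eqref{eq:l2}, sum over $t=t_0,\dots,T-1$, and add~\eqref{eq:l3}.
The terms $\Delta_t$ telescope, leaving
\[
|\tau_T-\nu_{t_0}|\le\tfrac{34}{15}(N-1)\eta(g-1)+\tfrac35\Delta_{t_0}+\tfrac53\eta g
\le1.51\,N\sigma^2\varepsilon+0.38 .
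\]
The last step uses $g-1\le\bar\sigma^2/2$ and $\eta\bar\sigma^2\le(11/10)^3\sigma^2\varepsilon$.

The inputs before time $t_0$ depend only on $S_0,\dots,S_{T-1}$, so $\nu_{t_0}$ is the same for both sequences.
One has $\tau_T=1$ and the other $\tau_T=3$, so $|\tau_T-\nu_{t_0}|\ge1$ for one of them.
Therefore $N\sigma^2\varepsilon\ge0.62/1.51>1/3$.

\emph{Part (iii).}
Suppose that $(\X_f^\mu,\Sigma_f)$ is invariant, and take $\mu\in\X_f^\mu$.
The next value of $y$ has variance at least $16$, so $(\Sigma_f)_{22}\ge16$.
The next means under $S^-$ and $S^+$ both lie in $\X_f^\mu$, and their second components differ by $6/g\ge5$.
One of these components therefore has modulus at least $5/2$.
The state constraints for that mean and the covariance $\Sigma_f$ require $5/2+4\le5(1+\eta)\le11/2$, which is false.
\end{proof}

By Theorems~\ref{thm:noise} and~\ref{thm:cl}, the controller~\eqref{prob}--\eqref{eq:loop} satisfies~\eqref{eq:cc} on all the sequences in (i) with
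$N=O\big(\sigma^{-2}(\varepsilon^{-1}+\ln\sigma^{-1})\big)$.
When $\varepsilon\ln\sigma^{-1}\le1$, the least preview with which an affine controller can do so is therefore $\Theta(1/(\sigma^2\varepsilon))$.
By (iii), Theorem~2 of~\cite{KT} does not apply to these systems at any horizon.

\section{Conclusion}

For time-varying linear systems with uniformly nondegenerate Gaussian disturbances, bounded constraint polytopes and risk levels below $1/2$, strict feasibility of an affine policy in hindsight suffices for a recursively feasible convex SMPC scheme.
An explicit profile of constraint levels takes the place of the invariant terminal constraints, and the closed loop meets the original chance constraints.
The required horizon has the optimal worst-case order $1/(\sigma^2\varepsilon)$ among affine controllers when $\varepsilon\ln\sigma^{-1}\le1$.
The numerical constants are large and have not been optimized.
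We leave open whether the logarithmic term in~\eqref{eq:N} is needed, and whether nonlinear controllers can work with less preview.

\end{document}
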